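\documentclass[11pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ua}{\underline a}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{When restarting destroys convergence: A sharp damping threshold for the inertial gradient algorithm with extended speed restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial gradient algorithm with Hessian-driven damping and extended speed restart proposed by Maul\'en, Guo and Peypouquet, on strongly convex functions with $L$-Lipschitz gradient and with step size $h^2\le 1/L$. Its continuous-time model converges linearly for every damping parameter $\beta>0$. We prove that the algorithm converges linearly, for all such functions and all values of its remaining parameters, if and only if $\beta\le\frac1{hL}+\frac h2$. Above this threshold, for every sufficiently large viscosity parameter $\alpha$, there is a smooth strongly convex function on which an open set of initial points is attracted to a cycle. When $h^2L=1$, this happens inside the customary range $\beta<2h$, where the algorithm without restarts converges linearly. For the plain speed restart we find the exact threshold for each $\alpha\ge3$. It equals $7h/4$ when $\alpha=3$ and $h^2L=1$.
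\end{abstract}

\section{Introduction}

Restarting is the usual way to suppress the oscillations of Nesterov's accelerated gradient method when the strong convexity parameter of the objective $\phi$ is unknown. O'Donoghue and Cand\`es \cite{OC} proposed to reset the momentum when the function values increase. Su, Boyd and Cand\`es \cite{SBC} proposed to do so when the speed decreases, and proved linear convergence for the continuous-time version of this rule. Maul\'en and Peypouquet \cite{MP} extended that result to the dynamics with Hessian-driven damping
\begin{equation}\label{eq:din}\tag{DIN-AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0 .
\end{equation}
More recently, Maul\'en, Guo and Peypouquet \cite{MGP} introduced the \emph{extended} speed restart, which waits until $t^{\alpha\lambda}\norm{\dot x(t)}$ stops increasing. For smooth strongly convex functions, they proved linear convergence for all $\alpha,\beta>0$ and $\lambda\in[0,\frac1{2\alpha}]$.

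They also derived an algorithm from their scheme. With $\Delta_k=x_k-x_{k-1}$, it iterates
\begin{equation}\label{eq:alg}\tag{IGAHD}
\left\{\begin{aligned}
y_k&=x_k+\alpha_k\Delta_k-\beta h\big(\nabla\phi(x_k)-\nabla\phi(x_{k-1})\big),\\
x_{k+1}&=y_k-h^2\nabla\phi(y_k).
\end{aligned}\right.
\end{equation}
Here $\alpha_k=j_k/(j_k+\alpha)$, and the counter $j_k$ is reset to $1$ whenever
\begin{equation}\label{eq:test}
\norm{\Delta_{k+1}}^2<\Big(1-\frac{2\alpha\lambda}{j_k}\Big)\norm{\Delta_k}^2 .
\end{equation}
The method performs well in their experiments, and its convergence analysis is left open in \cite[Section 8]{MGP}.

Without restarts, the standard conditions are $\alpha\ge3$, $h^2L\le1$ and $\beta<2h$, where $L$ is the Lipschitz constant of $\nabla\phi$. They are due to Attouch, Chbani, Fadili and Riahi \cite{ACFR}, whose version of the iteration has an additional vanishing gradient term. Adly \cite{Adly} relaxed the last condition to $\beta hL<1+\sqrt{1+h^2L(1-h^2L)}$. A restart only lowers the momentum, so one might expect it to be harmless in these ranges. The following example shows otherwise.

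\begin{example}\label{ex:intro}
Take $\alpha=3$, $\lambda=\frac1{4\alpha}$, $h=L=1$ and $\beta=1.99$. On the convex piecewise quadratic function of one variable given in Section \ref{sec:num}, the restarted algorithm, started at rest from a suitable point, ends up repeating the values
\[-36,\quad 44,\quad -36,\quad 36,\quad -44,\quad 36 .\]
On a smooth strongly convex perturbation of that function, a nearby cycle attracts an interval of initial points. If the restarts are switched off, the iterates on the perturbed function converge linearly.
\end{example}

In this paper we determine how far the theorem of \cite{MGP} carries over to the algorithm, on smooth strongly convex functions and for $h^2L\le1$. The answer is expressed by
\begin{equation}\label{eq:beta}
\beta^*(a)=\frac{1+a}{hL}+\frac h2 .
\end{equation}
If all the coefficients $\alpha_k$ lie in $[a,1]$, with $a>0$, and $\beta<\beta^*(a)$, then \eqref{eq:alg} converges linearly, no matter how they are chosen. Conversely, the test \eqref{eq:test} can produce attracting cycles for every $\beta>\beta^*(\frac1{1+\alpha})$ when $\lambda=0$ and $\alpha\ge3$. It can do so for every $\beta>\beta^*(0)$ when $2\alpha\lambda\in(0,1]$ is fixed and $\alpha$ is large.

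The reason is that the gradient correction can overshoot and sustain an oscillation that changes sign at every step. Momentum damps such an oscillation. As the counter grows, the oscillation starts to shrink, the test detects the loss of speed, and the restart removes the momentum that was damping it.

Linear convergence in discrete time is known for $\beta=0$, both with gradient restart \cite{BCLShen} and with any constant momentum in $[0,1)$ \cite{LW}. On the negative side, Bao, Chen, Li and Sun \cite{BCLSun} showed that the gradient restart may never be triggered, and thus bring no improvement. In our examples the restarts are triggered infinitely often, and they cause the failure. Attracting cycles are well known for the heavy ball method \cite{LRP,GTD}, and cycling from rest is studied in \cite{Her}. We borrow from \cite{LRP,GTD} the strategy of building a cycle on a piecewise quadratic function, and from \cite{GTD} the idea of making it robust by giving the function its smallest curvature near the cycle.

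Section \ref{sec:prelim} contains two estimates for the gradient step, and Section \ref{sec:main} states the results. Convergence is proved in Section \ref{sec:lower}, and the cycles are built in Section \ref{sec:upper}. Section \ref{sec:num} verifies Example \ref{ex:intro}, and Section \ref{sec:concl} lists what remains open.

\section{The iterates of \eqref{eq:alg}}\label{sec:prelim}

Let $\cS_{\mu,L}$ be the class of differentiable $\mu$-strongly convex functions $\phi:\R^n\to\R$ with $L$-Lipschitz gradient, where $0<\mu\le L$, and write $\phi^*=\min\phi$. Such functions satisfy (see \cite[Section 2.1]{Nes})
\begin{gather}
\phi(x)-\phi(y)-\inner{\nabla\phi(y)}{x-y}\ge\tfrac12\max\big\{\tfrac1L\norm{\nabla\phi(x)-\nabla\phi(y)}^2,\ \mu\norm{x-y}^2\big\},\label{eq:interp}\\
\inner{\nabla\phi(x)-\nabla\phi(y)}{x-y}\ge\max\big\{\tfrac1L\norm{\nabla\phi(x)-\nabla\phi(y)}^2,\ \mu\norm{x-y}^2\big\},\label{eq:coco}\\
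2\mu(\phi(x)-\phi^*)\le\norm{\nabla\phi(x)}^2\le2L(\phi(x)-\phi^*).\label{eq:PL}
\end{gather}
We always assume that $\beta\ge0$, $h>0$ and $h^2L\le1$. For $\kappa>0$, replacing $(\phi,h,\beta)$ by $(\kappa^2\phi,h/\kappa,\beta/\kappa)$ changes neither the iterates, nor $\mu h^2$, nor the quantities
\[s=h^2L\in(0,1],\qquad B=\beta hL,\qquad b=\beta/h .\]
We may therefore normalize either $L$ or $h$. In the rest of this section and in the proofs of Section \ref{sec:lower}, we take $L=1$. Fix $k$ and write
\begin{gather*}
g=\nabla\phi(x_k),\qquad g'=\nabla\phi(x_{k+1}),\qquad m=y_k-x_k,\qquad d=x_{k+1}-x_k,\\
\delta=g'-g,\qquad u=d-\delta,\qquad \bar g=\tfrac12(g+g'),\qquad G=s\bar g,\qquad \rho=1-\tfrac s2 .
\end{gather*}
By \eqref{eq:coco}, $\inner u\delta\ge0$. Expanding the squares then gives
\begin{equation}\label{eq:contr}
\norm{t_1u+t_2\delta}\le\norm{u+\delta}=\norm d\qquad\text{for all }t_1,t_2\in[-1,1].
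\end{equation}
The first estimate below is a form of the classical energy inequality for inertial gradient methods. The second is needed to reach the exact threshold.

\begin{proposition}\label{P:step}
We have
\begin{gather}
\phi(x_{k+1})-\phi(x_k)+\frac1{2s}\norm d^2\le\frac{1-\mu s}{2s}\norm m^2-\frac s2\norm{g'}^2,\label{eq:step1}\\
2s\big(\phi(x_{k+1})-\phi(x_k)\big)+\norm{d+sg}^2-\norm{m+sg}^2\le-2\norm G^2-(1-\rho^2)\norm\delta^2-2(1-\rho)\inner G\delta .\label{eq:step2}
\end{gather}
\end{proposition}

\begin{proof}
Set $e=\nabla\phi(y_k)$ and $r=e-g'$, so that $d=m-se$. Adding \eqref{eq:interp} for the pairs $(x_k,y_k)$ and $(y_k,x_{k+1})$, we get
\begin{equation}\label{eq:two}
\phi(x_{k+1})-\phi(x_k)\le\inner em-\tfrac12\max\{\norm{e-g}^2,\mu\norm m^2\}-s\inner{g'}e-\tfrac12\norm r^2 .
\end{equation}
Since $s\le1$, we have $s\inner{g'}e+\frac12\norm r^2\ge\frac s2\norm e^2+\frac s2\norm{g'}^2$. Together with $\norm d^2=\norm m^2-2s\inner em+s^2\norm e^2$, this gives \eqref{eq:step1}.

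Denote the left-hand side of \eqref{eq:step2} by $2sA$. We have $e-g=\delta+r$ and
\[\frac1{2s}\big(\norm{d+sg}^2-\norm{m+sg}^2\big)=-\inner em+\frac s2\norm{e-g}^2-\frac s2\norm g^2 .\]
Adding this to \eqref{eq:two}, and using $\delta=2g'-2\bar g$ in the term $\inner\delta r$, we obtain
\[A\le-\frac{1-s}2\norm\delta^2-\frac s2\norm g^2-s\norm{g'}^2+R,\qquad R=2(1-s)\inner{\bar g}r-(2-s)\inner{g'}r-\frac{2-s}2\norm r^2 .\]
Inequality \eqref{eq:coco} for $(y_k,x_{k+1})$ gives $s\inner{g'}r\ge(1-s)\norm r^2$. Hence
\[R\le2(1-s)\inner{\bar g}r-\frac{(2-s)^2}{2s}\norm r^2\le\frac{2s(1-s)^2}{(2-s)^2}\norm{\bar g}^2\le\frac s2\norm{\bar g}^2 .\]
Substituting $g=\bar g-\delta/2$ and $g'=\bar g+\delta/2$ yields $A\le-s\norm{\bar g}^2-(\frac12-\frac s8)\norm\delta^2-\frac s2\inner{\bar g}\delta$, which is \eqref{eq:step2}.
\end{proof}

\section{Restarting schemes}\label{sec:main}

\subsection{From a momentum floor to linear convergence}

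A restarting scheme selects the coefficients $\alpha_k$ according to the past iterates. Our first result uses only their range.

\begin{theorem}\label{T:conv}
Let $\phi\in\cS_{\mu,L}$, $h^2L\le1$, $\ua\in(0,1]$ and $0\le\beta<\beta^*(\ua)$. Set $\varepsilon=\min\{\ua,\,hL(\beta^*(\ua)-\beta)\}$. If $x_0=x_1$ and $\alpha_k\in[\ua,1]$ for all $k$, the iterates of \eqref{eq:alg} satisfy
\[\phi(x_{k+1})-\phi^*\le4\Big(1+\frac{\varepsilon\mu h^2}{21}\Big)^{-k}\big(\phi(x_1)-\phi^*\big).\]
If moreover $\beta hL\le1+\ua$, the right-hand side can be replaced by $(1+\mu h^2)^{-k}(\phi(x_1)-\phi^*)$. If $\alpha_k\in[\ua,1]$ holds only for large $k$, the same rates hold with other multiplicative constants.
\end{theorem}

Without restarts we have $\alpha_k\to1$. The algorithm then converges linearly for every $\beta<\beta^*(1)$, and in particular for every $\beta\le2h$.

\subsection{The extended speed restart for \eqref{eq:alg}}

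Let $\alpha\ge1$ and $\lambda\in[0,\frac1{2\alpha}]$, and set $a_j=\frac j{j+\alpha}$. The following method is \cite[Algorithm 1]{MGP}. We include the endpoint values of $\lambda$, as the experiments in \cite{MGP} do.

\medskip\noindent\textbf{Algorithm 1.} Choose $x_0=x_1$ and set $j_1=1$. For $k\ge1$, compute $x_{k+1}$ by \eqref{eq:alg} with $\alpha_k=a_{j_k}$. Set $j_{k+1}=1$ if \eqref{eq:test} holds, and $j_{k+1}=j_k+1$ otherwise.\medskip

Given $(\alpha,\lambda,\beta,h,L)$, we say that Algorithm 1 \emph{cycles in $\R^n$} if there are $\mu>0$, a function $\phi\in\cS_{\mu,L}\cap\mathcal C^\infty(\R^n)$, a nonconstant periodic sequence $(\hat x_k)$, and a nonempty open set of initial points from which $x_k-\hat x_k\to0$. In that case $\phi(x_k)$ does not tend to $\phi^*$.

\begin{theorem}\label{T:cycle}
Let $h^2L\le1$.
\begin{itemize}
\item[i)] Let $\beta>\beta^*(0)$ and $p\in(0,1]$. For every sufficiently large $\alpha$, Algorithm 1 with $\lambda=\frac p{2\alpha}$ cycles in $\R$.
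\item[ii)] Let $\alpha\ge3$ and $\beta>\beta^*(\frac1{1+\alpha})$. Algorithm 1 with $\lambda=0$ cycles in $\R^2$.
\item[iii)] Let $\alpha=3$, $h^2L=1$, $1.98h\le\beta\le2h$ and $0<\lambda<0.095$. Algorithm 1 cycles in $\R$.
\end{itemize}
\end{theorem}

Theorem \ref{T:conv} applies to Algorithm 1 with $\ua=\frac1{1+\alpha}$. Combining it with parts i) and ii), we obtain:

\begin{corollary}\label{C:iff}
Fix $h^2L\le1$ and $p\in[0,1]$. Algorithm 1 with $\lambda=\frac p{2\alpha}$ converges for every $\alpha\ge1$, every strongly convex function with $L$-Lipschitz gradient (in any dimension) and every initial point if, and only if,
\[\beta\le\frac1{hL}+\frac h2 .\]
In that case the convergence is linear.
\end{corollary}

Define the \emph{critical damping} $\bm\beta(\alpha,\lambda)$ as the infimum of the values $\beta\ge0$ for which Algorithm 1 fails to converge on some such function. The next two sections bound it from below and from above.

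\section{Lower bound for the critical damping}\label{sec:lower}

Take $L=1$ and keep the notation of Section \ref{sec:prelim}. The hypothesis $\beta<\beta^*(\ua)$ reads $B<1+\ua+\frac s2$. Write $a=\alpha_{k+1}\in[\ua,1]$ and
\[m'=y_{k+1}-x_{k+1}=au+(a-B)\delta .\]
The next two propositions do not use the initial condition.

\begin{proposition}\label{P:small}
Let $B\le1+\ua$ and $W_k=\phi(x_k)-\phi^*+\frac{1-\mu s}{2s}\norm{y_k-x_k}^2$. Then $(1+\mu s)W_{k+1}\le W_k$.
\end{proposition}

\begin{proof}
Since $|a-B|\le1$, \eqref{eq:contr} gives $\norm{m'}\le\norm d$. By \eqref{eq:PL} and \eqref{eq:step1},
\[(1+\mu s)W_{k+1}\le\phi(x_{k+1})-\phi^*+\frac s2\norm{g'}^2+\frac1{2s}\norm d^2\le W_k .\qedhere\]
\end{proof}

For larger $B$, the extrapolation $m'$ can be longer than the last step, and we use a different energy.

\begin{proposition}\label{P:large}
Let $1+\ua<B<1+\ua+\frac s2$. Set $\xi=B-\frac s2-\ua$, $\varepsilon=\min\{\ua,1-\xi\}$ and
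\[V_k=\phi(x_k)-\phi^*+\frac{1+\xi}2\norm{\nabla\phi(x_k)}^2+\frac1{2s}\norm{y_k-x_k+s\nabla\phi(x_k)}^2 .\]
Then $\big(1+\frac{\varepsilon\mu s}{21}\big)V_{k+1}\le V_k$.
\end{proposition}

\begin{proof}
Note that $\frac12<\xi\le1-\varepsilon$, so $\varepsilon<\frac12$. Put $t=a-\ua\in[0,a]$ and $\vartheta=\xi-t\in[-1,1]$. Then
\[d+sg=u+\rho\delta+G\qquad\text{and}\qquad m'+sg'=au-\vartheta\delta+G .\]
Add to \eqref{eq:step2} the expansion of $\norm{m'+sg'}^2-\norm{d+sg}^2$, as well as $s(1+\xi)(\norm{g'}^2-\norm g^2)=2(1+\xi)\inner G\delta$. The result is
\begin{equation}\label{eq:form}
\begin{split}
2s(V_{k+1}-V_k)\le{}&-(1-a^2)\norm u^2-(1-\vartheta^2)\norm\delta^2-2\norm G^2\\
&-2(a\vartheta+\rho)\inner u\delta-2(1-a)\inner uG+2t\inner\delta G .
\end{split}
\end{equation}
The function $t\mapsto1-(\xi-t)^2$ is concave. It is at least $\varepsilon$ at $t=0$, and at least $\frac34\ge\frac23+\frac\varepsilon6$ at $t=1$. Therefore $1-\vartheta^2\ge\frac23t+\frac\varepsilon6$.

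We also have $2(a\vartheta+\rho)\ge\varepsilon$. This is clear if $\vartheta\ge0$, since $\rho\ge\frac12$. If $\vartheta<0$, it follows from $a\vartheta\ge\vartheta\ge\xi-1+\ua>\ua-\frac12$.

By Young's inequality, the last two terms in \eqref{eq:form} add up to at most
\[(1-a)\norm u^2+\tfrac23t\norm\delta^2+\big(1-a+\tfrac32t\big)\norm G^2,\]
where $1-a\le1-a^2$ and $1-a+\frac32t\le\frac32$. Since $\inner u\delta\ge0$ and $\inner u\delta+\norm\delta^2=\inner d\delta$, we conclude that
\begin{equation}\label{eq:diss}
2s(V_{k+1}-V_k)\le-\frac\varepsilon6\inner d\delta-\frac12\norm G^2 .
\end{equation}

It remains to bound $V_{k+1}$. By \eqref{eq:PL}, \eqref{eq:contr} and $\mu\le1$,
\[2sV_{k+1}\le\frac{3s}\mu\norm{g'}^2+2\norm d^2+2\norm G^2 .\]
Moreover, $\norm{g'}^2\le2\norm{\bar g}^2+\frac12\norm\delta^2$, and $\max\{\norm\delta^2,\mu\norm d^2\}\le\inner d\delta$ by \eqref{eq:coco}. Using \eqref{eq:diss}, we get
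\[2sV_{k+1}\le\frac1{\mu s}\Big(8\norm G^2+\frac72\inner d\delta\Big)\le\frac{21}{\varepsilon\mu s}\,2s(V_k-V_{k+1}).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:conv}]
Both $W_k$ and $V_k$ dominate $\phi(x_k)-\phi^*$. If $x_0=x_1$, then $y_1=x_1$. Thus $W_1=\phi(x_1)-\phi^*$ and, by \eqref{eq:PL}, $V_1\le4(\phi(x_1)-\phi^*)$. It suffices to iterate Proposition \ref{P:small} or \ref{P:large}. For the last assertion, we start iterating at a later index.
\end{proof}

\subsection{Remarks on the admissible parameters}

\noindent\textbf{The choice $\beta=h=1/\sqrt L$.} This is the choice in the experiments of \cite{MGP}. For $\phi\in\cS_{\mu,L}$, Theorem \ref{T:conv} gives the rate $(1+\mu/L)^{-k}$ for all $\alpha$ and $\lambda$, and for any other rule that resets the counter.

\medskip\noindent\textbf{Recovering the range $\beta<2h$.} One option is to take $h^2L\le\frac23$, which gives $\beta^*(0)\ge2h$. Another is to start and reset the counter at $\lceil\alpha\rceil$ instead of $1$. Then $\alpha_k\ge\frac12$, and $\beta^*(\frac12)\ge2h$.

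\medskip\noindent\textbf{Quadratic functions.} For $\beta\le2h$, no positive definite quadratic reveals the failure. Consider an eigendirection of $h^2\nabla^2\phi$ with eigenvalue $\sigma\in(0,1]$. If $\sigma\le\frac23$, Theorem \ref{T:conv} applies to that coordinate. Otherwise, $\alpha_k-b\sigma\in[-2,1]$ shows that the coordinate satisfies $|x_{k+1}|\le3(1-\sigma)\max\{|x_k|,|x_{k-1}|\}$, where $3(1-\sigma)<1$.

\section{Upper bound for the critical damping}\label{sec:upper}

From now on we take $h=1$, so that $L=s$ and $\beta=b$. The inequality $\beta>\beta^*(a)$ becomes $(b-\frac12)s>1+a$.

\subsection{From exact orbits to attracting cycles}

A \emph{model} consists of a nondecreasing function $g:\R\to\R$ with Lipschitz constant less than $s$, a sequence of counters $(j_k)$, and sequences $(x_k)$, $(y_k)$, such that:
\begin{itemize}
\item $x_0=x_1$, and \eqref{eq:alg} holds with $g$ in place of $\nabla\phi$ and $\alpha_k=a_{j_k}$;
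\item there are $K,N\ge1$ such that $x_{k+N}=-x_k\ne0$, $y_{k+N}=-y_k$ and $j_{k+N}=j_k$ for all $k\ge K$.
\end{itemize}
The model is \emph{strict} if its counters are those produced by Algorithm 1 and the two sides of \eqref{eq:test} are never equal.

\begin{lemma}\label{L:robust}
Given a model, there is $C>0$ with the following property. For every small $\mu>0$, there are $\psi_\mu\in\cS_{\mu,s}\cap\mathcal C^\infty(\R)$ and a sequence with $\hat x_{k+N}=-\hat x_k$ such that the iterates $\tilde x_k$ of \eqref{eq:alg} for $\psi_\mu$, computed with the same counters from any $\tilde x_0=\tilde x_1\in(x_1-\mu,x_1+\mu)$, satisfy $|\tilde x_k-x_k|\le C\mu$ for all $k$. Moreover, $\eta_k=\tilde x_k-\hat x_k$, $k\ge K$, is bounded by $C\mu$, tends to $0$, and solves
\begin{equation}\label{eq:hom}
\eta_{k+1}=(1-\mu)\big[\eta_k+(\alpha_k-b\mu)(\eta_k-\eta_{k-1})\big],\qquad k>K .
\end{equation}
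If the model is strict, Algorithm 1 cycles in $\R$.
\end{lemma}

\begin{proof}
The set $P$ of all the points $x_k$ and $y_k$ is finite. There is a $\mathcal C^\infty$ function $g_0$ that agrees with $g$ on $P$, is constant near each point of $P$, and satisfies $0\le g_0'\le s'$ for some $s'<s$. Indeed, we can take for $g_0'$ a bump with the required integral between each two consecutive points of $P$. Define $\psi_\mu$ by $\psi_\mu'(x)=g_0(x)+\mu x$, with $\mu\le s-s'$.

As long as $\tilde x_k$ and $\tilde y_k$ remain in the neighborhoods of $x_k$ and $y_k$ on which $g_0$ is constant, the error $\zeta_k=\tilde x_k-x_k$ satisfies
\[\tilde y_k-y_k=\zeta_k+(\alpha_k-b\mu)(\zeta_k-\zeta_{k-1})-b\mu\Delta_k,\qquad \zeta_{k+1}=(1-\mu)(\tilde y_k-y_k)-\mu y_k .\]
This is \eqref{eq:hom} with a forcing term of size $O(\mu)$ which, for $k>K$, changes sign under $k\mapsto k+N$. We show that the solution of this affine recursion is $O(\mu)$, uniformly in $k$. For small $\mu$, induction then shows that it is the true error.

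Let $M_\mu$ be the matrix that maps $(\eta_{K+1},\eta_K)$ to $(\eta_{K+N+1},\eta_{K+N})$ under \eqref{eq:hom}. The eigenvalues of $M_0$ are $1$ and $\alpha_{K+1}\cdots\alpha_{K+N}\in(0,1)$. Hence $(I+M_\mu)^{-1}$ and the two spectral projections of $M_\mu$ stay bounded as $\mu\to0$. Recursion \eqref{eq:hom} is \eqref{eq:alg} for the function $\mu x^2/2$. When $b\mu\le1$, Proposition \ref{P:small} shows that all its solutions tend to $0$. Thus $M_\mu$ has spectral radius less than $1$, and its powers are bounded uniformly for small $\mu$.

Since $(I+M_\mu)^{-1}$ is bounded, the forced recursion has a solution $\hat\zeta_k=O(\mu)$, $k\ge K$, with $\hat\zeta_{k+N}=-\hat\zeta_k$. The difference $\eta_k=\zeta_k-\hat\zeta_k$ solves \eqref{eq:hom} and is $O(\mu)$ for $k=K,K+1$. It is therefore $O(\mu)$ for all $k\ge K$, and tends to $0$. We set $\hat x_k=x_k+\hat\zeta_k$.

Finally, a strict model involves only finitely many different instances of the test \eqref{eq:test}, and none is an equality. For small $\mu$, their outcomes are the same for $(\tilde x_k)$.
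\end{proof}

To reach a cycle from rest, we let the iterates descend a constant slope. Define $w_0=0$ and $w_k=a_kw_{k-1}+1$. With $\pi_k=a_1\cdots a_k$ and $\pi_0=1$, induction gives
\begin{equation}\label{eq:w}
w_k=1+\frac k{\alpha+1}-\pi_k,\qquad \omega_k:=w_k-w_{k-1}=\frac1{\alpha+1}+\pi_{k-1}(1-a_k).
\end{equation}
The increments $\omega_k$ are positive and decreasing, and $\omega_k\le\frac2{\alpha+1}$ for $k\ge2$.

\begin{lemma}\label{L:entry}
Let $J\ge2$, $c\in\R$, $e,E>0$ and $v=e+E(w_J-1)$. Suppose that $g(c+e)=e$ and that $g\equiv E$ on $[c+v,\infty)$. Let $j_k=k$ for $k\le J+1$. Then there is an initial point $x_0=x_1$ for which
\[|\Delta_{k+1}|=Ew_k\ \ (k<J),\qquad|\Delta_{J+1}|=v,\qquad x_{J+1}=c,\qquad y_{J+1}=c-a_{J+1}v+b\big(E-g(c)\big).\]
\end{lemma}

\begin{proof}
Take $x_1=c+v+E(w_1+\dots+w_{J-1})$. For $k<J$, all the gradients involved equal $E$, so $x_{k+1}=x_k-Ew_k$. Hence $x_J=c+v$ and $y_J=x_J-Ea_Jw_{J-1}=c+e$. The remaining formulas follow from \eqref{eq:alg}.
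\end{proof}

\subsection{The extended speed restart}

\begin{proof}[Proof of Theorem \ref{T:cycle} i)]
We build a strict model with $g(x)=\max\{-1,\min\{\ell x,1\}\}$. By hypothesis, $\ell_0:=(b-\frac12)^{-1}<s$. For $\ell\ge\ell_0$, put $\theta=b\ell>1$ and $D=\frac1{\theta-1}$. We have $D/2\le1/\ell$, with equality only at $\ell_0$. We can thus fix a nondegenerate compact interval $I\subset(\ell_0,s)$ and a number $\gamma$ such that
\begin{equation}\label{eq:I}
\frac D2<\frac1\ell<\frac D2+1\qquad\text{and}\qquad\theta<\gamma<\theta^2\qquad\text{for all }\ell\in I .
\end{equation}
Let $N$ be the least odd integer not smaller than $\sqrt{p\gamma\alpha/2}$. All asymptotic notation below refers to $\alpha\to\infty$ and is uniform in $\ell\in I$ and in $j$. In particular, $N\to\infty$ and $a_N\to0$.

\medskip\noindent\emph{Step 1: the speeds.} Consider the system
\begin{equation}\label{eq:D}
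D_j=(\theta-a_j)D_{j-1}-1\quad(1\le j\le N),\qquad D_N=D_0 .
\end{equation}
The backward maps $X\mapsto(X+1)/(\theta-a_j)$ are contractions of $[D,(\theta-a_N-1)^{-1}]$ into itself. Hence \eqref{eq:D} has a unique solution. It is continuous in $\ell$, and $D_j=D+o(1)$. The differences $d_j=D_j-D_{j-1}$ satisfy
\begin{align}
(\theta-a_j)d_{j-1}&=d_j+(a_j-a_{j-1})D_{j-2}\qquad(2\le j\le N),\label{eq:d1}\\
(\theta-a_1)d_N&=d_1-(a_N-a_1)D_{N-1}.\label{eq:d2}
\end{align}
Since $0<a_j-a_{j-1}\le1/\alpha$, iterating \eqref{eq:d1} gives $|d_j|\le(\theta-a_N)^{j-N}|d_N|+O(1/\alpha)$. Inserting the case $j=1$ in \eqref{eq:d2}, we find
\begin{equation}\label{eq:dN}
d_N=-\big(1+o(1)\big)\frac{ND}{\alpha\theta},\qquad\text{and then}\qquad\sum_{j=1}^N|d_j|=O(N/\alpha)=o(1).
\end{equation}
Equation \eqref{eq:d1} also gives $d_{j-1}\ge d_j/(\theta-a_j)$. By backward induction, $d_j\ge d_N/(\theta-a_N)$ for all $j<N$.

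With counter $j$ and consecutive speeds $D_{j-1},D_j$, the test \eqref{eq:test} reads $R_j>p$, where
\[R_j=j\Big(1-\frac{D_j^2}{D_{j-1}^2}\Big)=-\big(1+o(1)\big)\frac{2jd_j}D .\]
Since $2N^2/\alpha\to p\gamma$, \eqref{eq:I} shows that, for large $\alpha$,
\begin{equation}\label{eq:R}
R_N=\frac{p\gamma}\theta+o(1)>p\qquad\text{and}\qquad R_j\le\frac{p\gamma}{\theta^2}+o(1)<p\quad(1\le j<N).
\end{equation}

\noindent\emph{Step 2: the cycle.} Extend $(D_j)$ with period $N$, and set $2c_j=D_j-D_{j-1}+\dots+D_{j-N+1}$. Because $N$ is odd, $c_{j-1}+c_j=D_j$. By \eqref{eq:dN}, $c_j=D/2+o(1)$. For large $\alpha$, \eqref{eq:I} then gives $g(c_j)=\ell c_j$ and $g(c_j+1)=1$. If $(x_{k-1},x_k)=\pm(-c_{j-2},c_{j-1})$ and $j_k=j\le N$, it follows that
\[y_k=\pm\big(c_{j-1}-(\theta-a_j)D_{j-1}\big)=\mp(c_j+1),\qquad x_{k+1}=\mp c_j .\]
By \eqref{eq:R}, a restart occurs exactly when $j=N$. After $N$ steps, the iterates have changed sign and the counter has its former value.

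\medskip\noindent\emph{Step 3: reaching the cycle.} Apply Lemma \ref{L:entry} with $c=c_{N-1}$ and $e=E=1$, so that $v=w_J$. We have $y_{J+1}=-(c_N+1)$ if, and only if,
\begin{equation}\label{eq:land}
w_{J+1}=F_\alpha(\ell):=D_N+2+b-\theta c_{N-1}.
\end{equation}
The continuous functions $F_\alpha$ converge uniformly on $I$ to $b+\frac{D+3}2$, which is strictly decreasing in $\ell$ and larger than $3$. For large $\alpha$, the set $F_\alpha(I)$ therefore contains a fixed nondegenerate subinterval of $(3,\infty)$. Since $w_1=1$, $w_k\to\infty$ and $\omega_k\le\frac2{\alpha+1}$ for $k\ge2$, we can choose $J$ and $\ell\in I$ satisfying \eqref{eq:land}. By \eqref{eq:w}, $J>\alpha$.

The speeds $w_1,\dots,w_J$ increase strictly, so there is no restart in the first $J$ steps. The next speed is $D_N=D+o(1)$. Since $b>1/\ell>D/2$, we have $w_J\ge D+\frac32+o(1)$. As $p/(J+1)\to0$, step $J+1$ triggers a restart. Then $(x_{J+1},x_{J+2})=(c_{-1},-c_0)$ and $j_{J+2}=1$, which is a state of the cycle in Step 2. We have built a strict model, and Lemma \ref{L:robust} applies.
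\end{proof}

\begin{remark}
Here the restarts are at least $N$ iterations apart, and $N\to\infty$. Imposing a fixed minimal number of iterations between restarts, as in \cite{SBC,MP}, therefore does not prevent the failure in part i). The next example, in contrast, relies on the absence of this safeguard in Algorithm 1.
\end{remark}

\subsection{The plain speed restart}

\begin{proof}[Proof of Theorem \ref{T:cycle} ii)]
The first coordinate will follow a cycle of period two, and the second one will force a restart at every step. Write $a=a_1\le\frac14$ and $c=(b-\frac12)/(1+a)$. By hypothesis, $c>1/s\ge1$.

\medskip\noindent\emph{Step 1: the model.} Choose $J$ with $w_{J+1}\le2c+2<w_{J+2}$. By \eqref{eq:w} and $\alpha\ge3$, we have $J\ge11$, and $\omega_k\le\frac14+\pi_{10}\le\frac14+\frac1{286}<0.26$ for $k\ge11$. Thus $\bar w:=w_J-1>2c+0.48$. Using $1-a_{J+1}=(1-\omega_{J+1})/w_J$ and $b\le\frac54c+\frac12$, we get
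\[a_{J+1}\bar w-b=w_{J+1}-2+(1-a_{J+1})-b>0.75c-0.76+\frac{0.37}{c+1}\ge0.175 .\]
Consequently,
\[\tau:=\frac{2c+2-w_{J+1}}{a_{J+1}\bar w-b}\in[0,2).\]
Put $E=1+\tau$ and $v=1+E\bar w$. Let $g(x)=\max\{-1,\min\{x/c,1\}\}$ for $x\le c+1$, let $g=E$ on $[c+v,\infty)$, and let $g$ be affine in between. The slope of the affine piece is $\tau/(E\bar w)<1/c$, so $g$ has Lipschitz constant $1/c<s$.

Prescribe $j_k=k$ for $k\le J+1$, and $j_k=1$ afterwards. By the choice of $\tau$, Lemma \ref{L:entry} with $e=1$ gives $x_{J+1}=c$ and $y_{J+1}=-c-1$, so $x_{J+2}=-c$. Next, $y_{J+2}=-c-2ac+2b=c+1$, and the iterates alternate between $c$ and $-c$. This is a model with $N=1$ and $K=J+2$.

\medskip\noindent\emph{Step 2: the first tests.} With $\psi_\mu$ from Lemma \ref{L:robust} and $Z>0$ to be chosen, consider
\[\phi(x,z)=\psi_\mu(x)+Zz+\frac\mu8z^2,\]
which belongs to $\cS_{\mu/4,s}$. Start in $(x_1-\mu,x_1+\mu)\times(-1,1)$ and use the prescribed counters. Then $z_k$ converges, by Proposition \ref{P:small}. It remains to show that the test with $\lambda=0$ produces these counters, that is, that the speed increases up to step $J$ and decreases strictly afterwards.

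As $\mu\to0$, the decrement $u_k=z_k-z_{k+1}$ tends to $Zw_k$ for $k\le J+1$, and
\begin{equation}\label{eq:clock}
u_k\to\frac Z{1-a}+Z\Big(w_{J+1}-\frac1{1-a}\Big)a^{k-J-1}\qquad\text{for each }k\ge J+1,
\end{equation}
where $w_{J+1}>\frac1{1-a}$. The limiting squared speed is $(E^2+Z^2)w_k^2$ at the steps $k<J$, it is $v^2+Z^2w_J^2$ at step $J$, and it is $4c^2+Z^2w_{J+1}^2$ at step $J+1$. By \eqref{eq:clock}, it decreases strictly at step $J+2$.

Since $v=Ew_J-\tau$, we have $E^2w_{J-1}^2-v^2\le\tau E(w_{J-1}+w_J)$. Also, $\omega_{J+1}\le\omega_J$. With $S=w_J+w_{J+1}$, the limiting speed thus increases strictly at step $J$ and decreases strictly at step $J+1$ provided that
\begin{equation}\label{eq:Z}
\tau E<Z^2\omega_J<\frac{v^2-4c^2}S .
\end{equation}
Now $v=w_J+\tau\bar w$, $w_J>2c$, $\bar w>2.48$ and $S<2\bar w+2.26<3\bar w$. Therefore
\[v^2-4c^2>\tau\big(2\bar w(\bar w+1)+\tau\bar w^2\big)\ge\tau\Big(2+\frac\tau2\Big)S\ge\tau ES,\]
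and we can fix $Z$ satisfying \eqref{eq:Z}. For small $\mu$, the tests at the steps $k\le K$ then have the prescribed outcomes.

\medskip\noindent\emph{Step 3: the remaining tests.} With $\alpha_k\equiv a$ and curvature $\nu$ in place of $\mu$, recursion \eqref{eq:hom} has characteristic roots $r_1(\nu),r_2(\nu)$ that satisfy
\[r_1(\nu)=1-\frac\nu{1-a}+O(\nu^2),\qquad r_1(\nu)r_2(\nu)=(1-\nu)(a-b\nu).\]
Since $\frac34(a+b)>\frac a{1-a}$, comparing first-order terms gives, for small $\mu$,
\begin{equation}\label{eq:roots}
0<r_1(\mu)\le r_1(\tfrac\mu4)^2\qquad\text{and}\qquad0<r_2(\mu)\le r_1(\tfrac\mu4)\,r_2(\tfrac\mu4).
\end{equation}
For $i\ge0$, we have $u_{K+i}=U_1r_1(\frac\mu4)^i+U_2r_2(\frac\mu4)^i$. By \eqref{eq:clock}, $U_1$ and $U_2$ have positive limits as $\mu\to0$. Squaring and using \eqref{eq:roots}, we find $C_0>0$, independent of $\mu$ and $i$, such that
\[u_{K+i}^2-u_{K+i+1}^2\ge C_0\big(\mu\,r_1(\mu)^i+r_2(\mu)^i\big).\]
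By Lemma \ref{L:robust}, $\eta_{K+i}$ is a combination of $r_1(\mu)^i$ and $r_2(\mu)^i$ with coefficients of size $O(\mu)$. Since $1-r_1(\mu)=O(\mu)$, it follows that
\[|\tilde x_{K+i+1}-\tilde x_{K+i}|^2=4\hat x_K^2+O(\mu)\big(\mu\,r_1(\mu)^i+r_2(\mu)^i\big).\]
For small $\mu$, the total speed thus decreases strictly at every step $k>K$. All the estimates are uniform in the initial point, which completes the proof.
\end{proof}

\section{An exact numerical illustration}\label{sec:num}

We now treat $\alpha=3$ and a range of positive $\lambda$ that contains $\frac1{4\alpha}$, one of the values tested in \cite{MGP}.

\begin{proof}[Proof of Theorem \ref{T:cycle} iii)]
Here $h=L=1$ and $b\in[1.98,2]$. Set $E=\frac{48}5\big(\frac{200}{91}-b\big)^{-1}$, which lies in $(44,49)$. Let $g$ be the piecewise linear interpolant of
\[g(\pm36)=\pm\frac{71}b,\qquad g(\pm44)=\pm\frac{84}b,\qquad g(\pm79)=\pm43,\qquad g(\pm88)=\pm44,\qquad g(100)=E,\]
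extended by constants outside $[-88,100]$. Its slopes are nonnegative, and the largest is $\frac{71}{36b}<1$.

Apply Lemma \ref{L:entry} with $c=36$, $e=43$ and $J=11$. By \eqref{eq:w}, $w_{11}-1=\frac{250}{91}$, so $v=43+\frac{250}{91}E>160$. There is no restart in the first eleven steps, because $v-Ew_{10}=43-E(1-\omega_{11})>43-\frac34E>0$. Then $x_{12}=36$, and the choice of $E$ gives
\[y_{12}=36-\tfrac45v+bE-71=-79,\qquad x_{13}=-36 .\]
The speed has dropped from $v$ to $72$, which triggers a restart. The next three steps are:
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$k$&$j_k$&$\alpha_k$&$(x_{k-1},x_k)$&$y_k$&$x_{k+1}$&$|\Delta_{k+1}|^2/|\Delta_k|^2$&$1-2\alpha\lambda/j_k$\\
\midrule
13&1&$1/4$&$(36,-36)$&$-36-18+142=88$&$44$&$100/81$&$1-6\lambda$\\
14&2&$2/5$&$(-36,44)$&$44+32-155=-79$&$-36$&$1$&$1-3\lambda$\\
15&3&$1/2$&$(44,-36)$&$-36-40+155=79$&$36$&$81/100$&$1-2\lambda$\\
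\bottomrule
\end{tabular}
\end{center}
For $0<\lambda<0.095$, only the last row triggers a restart, and no test is an equality. We arrive at $(x_{15},x_{16})=(-36,36)$ with $j_{16}=1$, which is the mirror image of the first row. This is a strict model with $N=3$ and $K=13$, and Lemma \ref{L:robust} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

The linear convergence proved in \cite{MGP} for every $\beta>0$ survives discretization only up to an explicit amount of damping. For $h^2L\le1$, the critical damping satisfies $\bm\beta(\alpha,\lambda)\ge\beta^*(\frac1{1+\alpha})$ for all $\lambda$, and
\[\bm\beta(\alpha,0)=\frac{\alpha+2}{(\alpha+1)hL}+\frac h2\quad(\alpha\ge3),\qquad\lim_{\alpha\to\infty}\bm\beta\Big(\alpha,\frac p{2\alpha}\Big)=\frac1{hL}+\frac h2\quad(0\le p\le1).\]
These values are smaller than $\frac2{hL}+\frac h2$, below which the iteration without restarts converges.

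Several questions remain. We have not found the critical damping for fixed $\alpha$ and $\lambda>0$. For $\alpha=3$, $h^2L=1$ and $0<\lambda<0.095$, we only know that it lies between $1.75h$ and $1.98h$. The borderline case $\beta=\beta^*(\frac1{1+\alpha})$ is also undecided. Our examples use a small ratio $\mu/L$, and the threshold for a prescribed condition number may be larger. The rate in Theorem \ref{T:conv} holds for every restarting rule, but it is not an accelerated rate. Finally, a restart in Algorithm 1 resets the counter and keeps the previous iterate. Our analysis does not cover the variant that also discards that iterate.

\end{document}
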